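# Simulated Annealing Decodes Sparse Superposition Codes at All Rates Below Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse superposition codes with an exponentially decaying power allocation achieve the capacity of the AWGN channel under decoders designed for them, such as approximate message passing. We ask whether a purpose-built decoder is needed, and show that it is not. Simulated annealing on the squared residual, changing one section at a time, recovers the entire message in polynomial time at every fixed rate below capacity. The section size must be a sufficiently large power of the number of sections, and no outer code is used. We also determine which sections are correct at each temperature. The proof shows that small sets expand under the Metropolis chain, up to an exceptional set of exponentially small Gibbs measure.

## I. Introduction

We study communication over the additive white Gaussian noise (AWGN) channel with noise variance $\sigma^2$ and average input power $P$. Its capacity, in nats, is
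$$\mathcal C=\tfrac12\ln(1+P/\sigma^2).$$

A sparse superposition code, or sparse regression code (SPARC), sends a sum of columns of a Gaussian matrix, one from each of $L$ sections. Joseph and Barron showed that least squares decoding is reliable at all rates $R<\mathcal C$ [1]. Efficient decoders that reach capacity under an exponentially decaying power allocation were given in [2], [3], and by Rush, Greig and Venkataramanan [4], who used approximate message passing (AMP).

Each of these efficient decoders is built so that its test statistics are nearly Gaussian. In AMP this is the job of the Onsager term. Yet the state evolution in [4] has a simple outcome: the sections are decoded in order of decreasing power. This suggests a question. Does the power allocation make the least squares problem so benign that a general-purpose local search solves it, all the way to capacity? We prove that it does.

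### A. Decoding by Simulated Annealing

Simulated annealing [8] makes random local changes, accepts them by the Metropolis rule, and gradually lowers the temperature. Its use as a decoder goes back to Sourlas's correspondence between codes and spin glasses [9]; see also [10].

In inference problems, local Markov chains are often weaker than message passing. This has been proved for planted cliques [12]. For planted coloring, Angelini and Ricci-Tersenghi [11] give evidence that annealing fails when glassy states appear before the signal begins to attract the chain. The same comparison guides our analysis. For a SPARC with exponential power allocation, it favors the signal at every rate below capacity.

### B. Contributions of the Paper

- Theorem 1 shows that annealing from a uniformly random message has vanishing block error probability, in polynomial time, for every $R<\mathcal C$.
- We give a closed form for the set of sections that are correct at each temperature. It plays the role that state evolution plays for AMP.
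- We prove an expansion inequality (Lemma 3) that allows annealing to be analyzed without showing that it reaches equilibrium at intermediate temperatures.

### C. Related Work

Error bounds for AMP were obtained in [5], and spatially coupled SPARCs were studied in [6], [7]. We know of no earlier guarantee near capacity for a Markov chain decoder of SPARCs.

The closest result is due to Chen, Sheehan and Zadik [13]. They show that a low-temperature Metropolis chain solves sparse regression with a number of samples within a constant factor of the algorithmic threshold. In coding terms this gives a positive rate, whereas capacity requires the exact constant. Recovery by local chains has also been proved for spiked matrices and block models [14] and, with averaging, for tensor PCA [15]. Huang, Mohanty, Rajaraman and Wu [16] analyze annealing through weak Poincaré inequalities, and this approach now covers the high-temperature phase of the Sherrington–Kirkpatrick model [17], [18].

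Our proof borrows the chaining of warm starts [16], multicommodity flows [19], decomposition of Markov chains [20], and the spectral profile argument [21]. Fact 3 is a high-probability soft covering lemma [22], applied one vector at a time as in the counting of graph extensions [23]. The use of moves that gain a large factor in weight is related to the ascending paths of [13].

### D. Paper Outline and Notation

Sections II and III describe the code and the decoder. Section IV states the main result. Section V deduces it from the expansion lemma, which is proved in Section VI.

We write $[m]=\{1,\dots,m\}$. A subscript that is a set denotes a sum, as in $P_H=\sum_{\ell\in H}P_\ell$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$, all other parameters being fixed. Constants in $O(\cdot)$, and positive constants denoted by $c$, depend only on $P,\sigma^2,R$. Bounds are asserted for all sufficiently large $n$.

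## II. The Sparse Regression Codebook

We use the code of [4] without modification. The design matrix $A$ has $n$ rows and $L$ sections of $M$ columns, with i.i.d. $\mathcal N(0,1/n)$ entries. The parameters satisfy
$$M=L^{\mathsf a},\qquad b:=\ln M,\qquad Lb=nR.$$
Section $\ell$ has power
$$P_\ell=(e^{2\mathcal C/L}-1)v_\ell,\qquad v_\ell:=(\sigma^2+P)e^{-2\mathcal C\ell/L}=\sigma^2+\sum_{k>\ell}P_k ,$$
and therefore energy
$$E_\ell:=nP_\ell=\big(2\mathcal C/R+O(1/L)\big)\,v_\ell\, b. \tag{1}$$

Let $X_{\ell j}\sim\mathcal N(0,P_\ell I)$ be the $j$th column of section $\ell$ multiplied by $\sqrt{E_\ell}$. From now on, "column" refers to these scaled vectors. A message is an element $x\in[M]^L$. Its columns are $X_\ell:=X_{\ell x_\ell}$, and its codeword is their sum.

By symmetry we assume that $\mathbf 1=(1,\dots,1)$ is sent, so that $y=\sum_\ell X_{\ell1}+w$ with $w\sim\mathcal N(0,\sigma^2I)$. The columns $X_{\ell1}$ are *true* and all others are *wrong*. The set of correct sections of $x$ is $D(x)=\{\ell:x_\ell=1\}$.

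## III. The Annealing Decoder

At temperature $T$, define
$$r_x=y-\sum_\ell X_\ell,\qquad W(x)=e^{-\|r_x\|^2/2T},\qquad Z=\sum_xW(x),\qquad \pi=W/Z .$$
One *step* does nothing with probability $1/2$. Otherwise it picks $(\ell,j)$ uniformly, forms $x'$ from $x$ by setting section $\ell$ to $j$, and moves to $x'$ with probability $\min\{1,W(x')/W(x)\}$.

The decoder starts from a uniformly random message and runs $J$ stages. Stage $i$ consists of steps at temperature
$$T_i=\sigma^2J/i,\qquad i=1,\dots,J.$$
The output is the final message. The decoder treats all sections alike.

### A. Partial Messages and Their Weights

A *partial message* is an element $\xi\in([M]\cup\{*\})^L$. The sections in $B_\xi=\{\ell:\xi_\ell=*\}$ are *free*, and the others are *pinned*. Let $r_\xi$ be $y$ minus the pinned columns. Put $\theta(B)=T+P_B$ and $\theta_\xi=\theta(B_\xi)$.

Suppose the free sections are filled with independent vectors $u_\ell\sim\mathcal N(0,P_\ell I)$, giving a completion $x$. Then $M^{|B_\xi|}\,\mathbb E\,W(x)$ equals
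$$W(\xi):=M^{|B_\xi|}(T/\theta_\xi)^{n/2}e^{-\|r_\xi\|^2/2\theta_\xi}. \tag{2}$$
Let $\Gamma_\xi$ be the law with density $M^{|B_\xi|}W(x)/W(\xi)$. Here and below, densities are relative to the product of the laws $\mathcal N(0,P_\ell I)$. The law $\Gamma_\xi$ is Gaussian, with
$$\mathbb E u_\ell=P_\ell\, r_\xi/\theta_\xi,\qquad \operatorname{Cov}(u_k,u_\ell)=\big(P_\ell 1\{k=\ell\}-P_kP_\ell/\theta_\xi\big)I. \tag{3}$$
Conditioning on some of the vectors gives the corresponding law with those vectors pinned.

Suppose $\xi'$ is obtained by pinning a free section $\ell$ to a column $u$. If $\|u\|^2=E_\ell+O(1)$ and $\|r_\xi\|^2=O(n)$, then expanding (2) gives
$$\ln\frac{W(\xi')}{W(\xi)}=-b+\frac{\langle u,r_\xi\rangle}{\theta_\xi}-\frac{P_\ell\|r_\xi\|^2}{2\theta_\xi^2}+O(1). \tag{4}$$

### B. The Decoding Front and Its Consequences

For $T\ge\sigma^2$, define
$$d=T-\sigma^2,\qquad \alpha=1-\sqrt{1-R/\mathcal C},\qquad v^\circ=\frac{\alpha d}{1-\alpha},\qquad g(\tau)=\frac{\mathcal C}{R}\Big(1-\frac{d^2}{(\tau+d)^2}\Big).$$
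Let $\operatorname{clip}(\cdot)$ denote the nearest point of $[\sigma^2,\sigma^2+P]$, and set
$$v=\operatorname{clip}(v^\circ),\qquad \kappa=\frac{d}{(v+d)^2},\qquad F=F(T)=\{\ell:v_\ell\ge v^\circ\}.$$

The following informal calculation explains these definitions. Suppose the sections before $\ell$ are correct and the rest are free. The residual then has variance about $\tau=v_\ell$. For the true column of section $\ell$, the right side of (4) is about $b(g(\tau)-1)$. The true column thus outweighs all the wrong ones together when $g(\tau)>1$, that is, when $\tau>v^\circ$. So $F$ should be the set of correct sections, and its boundary, the *front*, advances continuously as $T$ falls.

For a typical wrong column at the front, (3) and (4) give a share of the weight of about $M^{\alpha/(2-\alpha)-1}$. The exponent is negative because $\alpha<1$. Hence a section is captured by its true column while its wrong columns still have positive entropy.

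This entropy is available only if the later sections can rearrange. Near capacity, a strong section can be nearly frozen when all other sections are held fixed. The proof therefore uses nested paths, in which weaker sections are reshuffled between successive changes to stronger ones.

## IV. Performance of the Annealing Decoder

Two lemmas make the preceding calculation precise. Define
$$\phi(\tau)=\frac{R}{2\mathcal C}\ln\frac{\tau}{\sigma^2}-\frac12\ln\frac{\tau+d}{T}-\frac{\tau}{2(\tau+d)} .$$
For a message $x$ and a set $B$ of its wrong sections, let $r(B)=y-\sum_{\ell\notin B}X_\ell$. Given $\epsilon>0$, call $x$ *regular* if $|D(x)\triangle F|\le\epsilon^2L$ and
$$\Big|\tfrac1n\langle r(B),r(B')\rangle-\theta(B\cap B')+\kappa\,\theta(B)\theta(B')\Big|\le\epsilon\quad\text{for all }B,B'\subseteq D(x)^c. \tag{5}$$
Let $\mathcal G$ be the set of regular messages.

**Lemma 1.** For $\tau\in[\sigma^2,\sigma^2+P]$,
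$$(\tau-v)\,(g(\tau)-1)\ge c(\tau-v)^2. \tag{6}$$
For each sufficiently small $\epsilon$ there is $c_\epsilon>0$, independent of $T$ and $\mathsf a$, such that w.h.p.
$$Z\le e^{n\phi(v)+o(n)},\qquad W(\mathcal G^c)\le e^{n(\phi(v)-2c_\epsilon)} .$$

*Proof.* In Appendix A. ∎

Fix $\omega>0$ with $(1+\omega)^3\alpha/(2-\alpha)\le1-3\omega$. Let $F^-=\{\ell:v_\ell\ge(1+\omega)v^\circ\}$ be the set of sections well behind the front.

**Lemma 2.** If $\ell\in F^-$, then $v_\ell\, g(v)/v\ge1+c$. If $\ell\notin F^-$, then
$$\frac{\mathcal C}{R}\,v_\ell\Big(\frac1{\min(v_\ell,v)+d}-\kappa\Big)\le1-3\omega .$$

*Proof.* In Appendix B. ∎

**Theorem 1.** Fix $0<R<\mathcal C$ and $\epsilon_0>0$. There are constants $\mathsf a_0,J_0,\mathsf k$ with the following property. Fix $\mathsf a\ge\mathsf a_0$ and $J\ge J_0$, and run the decoder with at least $M^{\mathsf k}$ steps per stage. Then, with probability tending to one:

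(a) the output equals the transmitted message;

(b) at the end of each stage $i$, the set of correct sections differs from $F(T_i)$ in at most $\epsilon_0L$ sections.

*Remarks:*

1. The probability is over the design matrix, the noise and the decoder's random choices. With $\lceil M^{\mathsf k}\rceil$ steps per stage, the running time is polynomial in $n$.
2. By (b), the fraction of correct sections at temperature $T$ is approximately $\frac1{2\mathcal C}\ln\frac{\sigma^2+P}{v}$. The front reaches the last section at $T=\sigma^2/(1-\sqrt{1-R/\mathcal C})$. This exceeds the posterior temperature $\sigma^2$ and tends to it as $R\to\mathcal C$.
3. The constants in our proof are large and grow as $R\to\mathcal C$, so the theorem does not make annealing a practical rival to AMP. The AMP result in [4] gives a vanishing section error rate for every $\mathsf a>0$. We do not know whether annealing does so for small $\mathsf a$.

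## V. Proof of Theorem 1

### A. Definitions and Notation for the Proof

We choose constants in the following order:

- a large integer $K$, with $\eta=K^{-1/3}$ and $\gamma=1/K$;
- $\epsilon$, small in terms of $K$ and $\epsilon_0$;
- $\delta=c_\epsilon/8$;
- $\mathsf a$, large in terms of all of these.

None of these choices depends on $T$.

Let $\mathsf P$ be the transition matrix of one step. Write $x\sim x'$ if $x$ and $x'$ differ in exactly one section. For such pairs,
$$Q(x,x'):=\pi(x)\mathsf P(x,x')=\frac{\min\{\pi(x),\pi(x')\}}{2ML}.$$
The Dirichlet form is $\mathcal E(h)=\frac12\sum_{x,x'}Q(x,x')(h(x)-h(x'))^2$.

### B. Main Expansion Lemma

**Lemma 3.** There is $\mathsf k_1=O(K)$ such that, for each fixed $T\ge\sigma^2$, the following hold w.h.p.

(a) $\pi(\mathcal G^c)\le e^{-c_\epsilon n}$.

(b) Every set $U$ of messages with $\pi(U)\le e^{-\delta n}$ satisfies
$$\pi(U\cap\mathcal G)\le\tfrac12\pi(U)+M^{\mathsf k_1}Q(U,U^c). \tag{7}$$

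(c) If $T=\sigma^2$, then $\pi(\mathbf 1)=1-o(1)$, and (7) holds for every $U$ not containing $\mathbf 1$.

### C. Comments on Lemma 3

Unlike the weak Poincaré inequalities of [16], part (b) says nothing about large sets. This lets us avoid the sections at the front, whose true and wrong columns are nearly balanced and whose mixing we do not control.

The price is that the law of the chain may exceed $\pi$ by an exponential factor. The exceptional set must therefore be exponentially small, with an exponent that stays fixed as $\delta$ decreases. In particular, (7) has to cover messages in which a small positive fraction of the columns are atypical.

### D. Proof of Theorem 1

Assume that the conclusions of Lemma 3 hold at all $J$ temperatures. Assume also that $\max_x\|r_x\|^2=O(n)$, which holds w.h.p. by Fact 2 below.

Consider one stage, with expectations taken under its measure $\pi$. Let $h\ge0$ satisfy $\mathbb Eh\le1$ and $h\le e^{c_\epsilon n/2}$. Both properties are preserved by $h\mapsto\mathsf Ph$, which is how densities evolve. Put $\Lambda=2$ in the last stage and $\Lambda=e^{\delta n}$ in the others, and let $\psi=(h-\Lambda)_+$.

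Every set $\{\psi^2>s\}$ with $s\ge0$ satisfies (7). Before the last stage this follows from Markov's inequality. In the last stage it follows from $h(\mathbf 1)\le1/\pi(\mathbf 1)\le2$. Integrate (7) over $s$. Using $\mathbb E[\psi^21_{\mathcal G^c}]\le1$, Cauchy–Schwarz, and $\mathcal E(\psi)\le\mathcal E(h)$, we get
$$\tfrac12\mathbb E\psi^2\le1+M^{\mathsf k_1}\sqrt{2\,\mathcal E(h)\,\mathbb E\psi^2}.$$

If $\mathbb Eh^2\ge4\Lambda$, then $\mathbb E\psi^2\ge\mathbb Eh^2-2\Lambda\ge\frac12\mathbb Eh^2\ge4$. It follows that $\mathcal E(h)\ge\mathbb Eh^2/(64M^{2\mathsf k_1})$. The chain is lazy and reversible, so $\mathbb E(\mathsf Ph)^2\le\mathbb Eh^2-\mathcal E(h)$. Thus, with $\mathsf k=2\mathsf k_1+2$, the density at the end of the stage satisfies
$$\mathbb Eh^2\le4\Lambda. \tag{8}$$

After each stage but the last, discard the mass on $\{h>e^{2\delta n}\}$. By (8), this mass is at most $4e^{-\delta n}$. Let $\pi_i$ be the Gibbs measure of stage $i$, with $\pi_0$ uniform. Then $\pi_i/\pi_{i+1}\le e^{O(n/J)}\le e^{c_\epsilon n/4}$ when $J\ge J_0$. Since $2\delta=c_\epsilon/4$, the retained mass enters each stage with density at most $e^{c_\epsilon n/2}$, as required.

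At the end of each stage, the retained mass outside $\mathcal G$ is at most $e^{-c_\epsilon n/2}$. This proves (b). After the last stage, (8) and Cauchy–Schwarz bound the retained mass outside $\{\mathbf 1\}$ by $\sqrt{8(1-\pi(\mathbf 1))}=o(1)$. This proves (a). ∎

## VI. Proof of Lemma 3

Fix $T$. For $D\subseteq[L]$, let $\xi[D]$ equal $1$ on $D$ and $*$ elsewhere. Write
$$\bar r=r_{\xi[F]}=w+\sum_{\ell\notin F}X_{\ell1}.$$
Uniformly in $T$ and $\theta\in[T,T+P]$, both $\kappa\theta$ and $\theta-\kappa\theta^2$ are $O(1)$.

### A. Useful Probability Results

**Fact 1.** Let $Y_1,Y_2\in\mathbb R^n$ be jointly Gaussian, with independent coordinate pairs having a common covariance matrix. Let $Y_i$ have mean $m_i$ and coordinate variance at most $s_i^2$. For $1\le t\le n$, except with probability $O(e^{-t})$,
$$\langle Y_1,Y_2\rangle-\mathbb E\langle Y_1,Y_2\rangle=O\Big(\sqrt t\,\big(s_1s_2\sqrt n+s_1\|m_2\|+s_2\|m_1\|\big)\Big).$$

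This follows from the Gaussian tail bound and Bernstein's inequality.

**Fact 2.** The following hold w.h.p.

(a) Every column of section $\ell$ has squared norm within $1$ of $E_\ell$. Distinct columns have inner product at most $1$ in absolute value. Every partial message has $\|r_\xi\|^2=O(n)$. Every column $u$ has $\langle u,\bar r\rangle=O(b)$, and $\langle X_{\ell1},\bar r\rangle=O(b/\sqrt{\mathsf a})$ for $\ell\in F$.

(b) The Gram matrix of $w/(\sigma\sqrt n)$ and the vectors $X_{\ell1}/\sqrt{E_\ell}$ is within $o(1)$ of the identity in operator norm.

(c) Let $u_1,\dots,u_s$, with $s\le2L$, be any distinct columns multiplied by signs, and let $s_0$ of them be wrong. For every $I\subseteq[s]$,
$$\sum_{i\in I}\big|\langle u_i,u_1+\dots+u_{i-1}\rangle\big|=O\Big(b\sqrt{|I|\,s\,(s_0+s/\mathsf a)/L}\Big).$$

*Proof.* Part (a) follows from Gaussian and chi-square tails and a union bound. Part (b) is the standard singular value bound for Gaussian matrices, since $L/n\to0$.

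For (c), fix $s$ and $s_0$. There are at most $M^{s_0}(16L)^s$ choices of the signed columns, the set $I$, and signs replacing the absolute values. Each choice gives a centered quadratic form in standard Gaussians with matrix $\mathsf B\otimes I_n$, where $\|\mathsf B\|_{\rm op}\le\|\mathsf B\|_{\rm F}=O(\sqrt{|I|s}/L)$. For $t=O(n)$, the Hanson–Wright inequality [24] bounds this form by $O(\|\mathsf B\|_{\rm F}\sqrt{nt})$, except with probability $2e^{-t}$. Take $t=5b(s_0+s/\mathsf a)$ and sum over all choices. ∎

**Fact 3.** Fix sections $\ell_1,\dots,\ell_m$ with $m\le3L$, allowing repetitions. Let $q$ be a probability density for $(u_1,\dots,u_m)$. Let $\mathcal A$ be a set on which every conditional density $q_i=q(u_i\mid u_1,\dots,u_{i-1})$ is at most $M^{1-\omega}$. Both $q$ and $\mathcal A$ may depend on $w$, the true columns, and $O(L)$ further specified columns. Then, except with probability $e^{-n^2}$,
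$$\Big|M^{-m}\sum_{j_1,\dots,j_m}(q1_{\mathcal A})(X_{\ell_1j_1},\dots,X_{\ell_mj_m})-q(\mathcal A)\Big|\le L^{-3}.$$

*Proof.* Replace $q_i$ by $\bar q_i=q_i1\{q_i\le M^{1-\omega}\}$, which leaves $q1_{\mathcal A}$ unchanged. Put $V_m=1_{\mathcal A}$ and $V_{i-1}=\mathbb E_{u_i}[\bar q_iV_i]$, where $u_i\sim\mathcal N(0,P_{\ell_i}I)$. Then $0\le V_i\le1$ and $V_0=q(\mathcal A)$.

Fix $i$ and $j_1,\dots,j_{i-1}$. Condition on these columns and on the data defining $q$ and $\mathcal A$. All but $O(L)$ columns of section $\ell_i$ remain independent Gaussians, and the exceptions contribute $O(LM^{-\omega})$ to the averages below. By Bernstein's inequality, except with probability $\exp(-cM^{\omega/3})$, the average of $\bar q_iV_i$ over the section is within $M^{-\omega/3}$ of $V_{i-1}$, and the average of $\bar q_i$ is at most $1+M^{-\omega/3}$.

Take a union bound over the $e^{O(n)}$ choices and telescope. The total error is at most $mM^{-\omega/3}(1+M^{-\omega/3})^m$. This suffices when $\mathsf a$ is large. ∎

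Every application of Fact 3 below is specified by an ordered list of $O(L)$ column indices and labels. There are $e^{O(n)}$ such lists, so w.h.p. all applications succeed together. We assume this and the conclusions of Fact 2. These events do not depend on $U$.

### B. Proof of Lemma 3

The proof has four steps:

1. The typical completions of a suitable partial message are well connected.
2. Every regular message is such a completion, for a partial message found by a canonical exploration.
3. The partial message found at the start of the exploration can be improved, unless its weight is nearly maximal.
4. Summing these estimates gives (7).

#### Step 1: Connecting the completions of a partial message

A *frame* consists of a partial message $\xi$, at most $L+1$ *test vectors* $z$ with $\|z\|^2=O(n)$, and *allowed sets* $\mathcal V_\ell\subseteq\mathbb R^n$ for $\ell\in B_\xi$. We require, for all $\ell\in B_\xi$:

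- **(F1)** $\big|\|r_\xi\|^2/n-\theta_\xi+\kappa\theta_\xi^2\big|\le\gamma$.
- **(F2)** $E_\ell\big(1/\theta(B_\xi\cap[\ell,L])-\kappa\big)\le2(1-2\omega)b$.
- **(F3)** $\mathcal V_\ell$ contains almost every $u$ such that $|\langle u-P_\ell r_\xi/\theta_\xi,z\rangle|\le\gamma b/2$ for all test vectors $z$.

Split $[L]$ into $K$ consecutive blocks of length at most $\lceil L/K\rceil$. Their intersections with $B_\xi$ are the *groups*, which we fill in order. An *interval* of a set of sections is its intersection with an interval of integers.

We define *states* recursively. The frame is a state of depth $0$. Let $\chi$ be a state whose next group is $G$, and write $\rho=r_\chi$ and $\theta=\theta_\chi$. For vectors $(u_\ell)_{\ell\in G}$, put $\tilde u_\ell=u_\ell-P_\ell\rho/\theta$. Call this filling *$\lambda$-tame* if, for all $\ell\in G$, all intervals $H$ of $G$, and all test vectors $z$:

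- **(T0)** $u_\ell\in\mathcal V_\ell$ and $\big|\|u_\ell\|^2-E_\ell\big|\le1$.
- **(T1)** $|\langle\tilde u_\ell,\rho\rangle|\le\lambda\eta b$.
- **(T2)** $|\langle u_\ell,u_{H\setminus\ell}\rangle|\le\lambda\eta b$.
- **(T3)** $|\langle\tilde u_H,z\rangle|\le\lambda K^{-3}n$.

A $2$-tame filling gives a state of the next depth. These definitions apply to arbitrary vectors, which is how they are read under Gaussian laws.

Let $\mathcal T(\chi)$ be the set of messages obtained by filling all remaining groups with $1$-tame columns. Let $\operatorname{box}(\chi)\supseteq\mathcal T(\chi)$ be the set of messages obtained by filling each free section with a column in its allowed set.

*Properties of states.* After a $2$-tame filling,
$$\|\rho-u_G\|^2=(1-2P_G/\theta)\|\rho\|^2+nP_G+O(\eta n/K).$$
Hence the error $e=\|\rho\|^2/n-\theta+\kappa\theta^2$ becomes $(1-2P_G/\theta)e+\kappa P_G^2+O(\eta/K)$, and it remains $O(\eta)$ at every depth. Also, $\rho/\theta$ changes by $-\tilde u_G/(\theta-P_G)$. By (F2) and (T3), every state therefore satisfies
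$$\frac{P_\ell\|\rho\|^2}{2\theta^2}\le(1-2\omega+O(\eta))\,b\quad(\ell\in G),\qquad \Big\langle\frac\rho\theta-\frac{r_\xi}{\theta_\xi},z\Big\rangle=O(K^{-2}n). \tag{9}$$

*A Gaussian path within one group.* Take three jointly Gaussian fillings $u^1,u^2,u^3$ of $G$, each with means $P_\ell\rho/\theta$, and with
$$\operatorname{Cov}(u^i_k,u^j_\ell)=\Big(P_\ell1\{(i,k)=(j,\ell)\}-\mathsf S_{ij}\frac{P_kP_\ell}{\theta}\Big)I,\qquad \mathsf S=\begin{pmatrix}1&1&0\\1&1&1\\0&1&1\end{pmatrix}.$$
This covariance is positive definite because $P_G=O(1/K)$.

Change $u^1$ into $u^2$ one section at a time, in order, and then change $u^2$ into $u^3$. Every filling on this path has exactly the law of the group under $\Gamma_\chi$. The endpoints $u^1$ and $u^3$ are independent.

Call the triple *tame* if each $u^i$ is $1$-tame and $|\langle u^i_\ell,u^j_H\rangle|\le\eta b$ for all $i\ne j$, all $\ell$ and all intervals $H$. Every filling on the path of a tame triple is $2$-tame. We need two estimates.

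**(A)** *On a tame triple, the conditional density of one vector, given at most two intervals of other vectors from each filling, is at most $M^{1-\omega}$. The same holds within a single $1$-tame filling.*

Consider the vector $u$, in section $\ell$, together with the vectors being conditioned on. Their coordinate covariance is $\mathsf D-\mathsf{DVSV}^*\mathsf D/\theta$. Here $\mathsf D$ is the diagonal matrix of powers, and the three columns of $\mathsf V$ indicate the filling to which each vector belongs. The inverse covariance is
$$\mathsf D^{-1}+\mathsf V\,(\theta I-\mathsf{SV}^*\mathsf{DV})^{-1}\mathsf S\,\mathsf V^*,$$
and the middle $3\times3$ matrix is $O(1)$.

The conditional law of $u$ is therefore Gaussian with coordinate variance $P_\ell(1+O(1/L))$ and mean $P_\ell\mu$. The difference $\mu-\rho/\theta$ is a combination, with $O(1)$ coefficients, of at most six sums $\tilde u^j_H$. By tameness, each such sum has squared norm $O(n/K)$ and inner product $O(\eta b)$ with $u$. By (T0), the change of variance contributes $O(1)$ to the log density. The log density is thus
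$$\langle u,\mu\rangle-\tfrac12P_\ell\|\mu\|^2+O(1)=\frac{P_\ell\|\rho\|^2}{2\theta^2}+O(\eta b).$$
For large $K$, (A) follows from (9).

**(B)** *A single filling is $\frac12$-tame with probability at least $1-L^{-4}$. Given any $1$-tame $u^1$, the triple is tame with probability at least $1-L^{-4}$.*

Given $u^1$, we have $\mathbb E\tilde u^2_\ell=-P_\ell\tilde u^1_G/(\theta-P_G)$ and $\mathbb E\tilde u^3_\ell=0$. Distinct vectors still have coordinate covariance $O(P_kP_\ell)$. Consider the conditions that involve $u^2$ or $u^3$. The means of the relevant quantities are:

- $O(b/\sqrt K)$ in (T1), (T2) and the conditions between different fillings;
- $O(K^{-4}n)$ in (T3);
- $O(K^{-2}b)$ for the inner products in (F3), by (9);
- $E_\ell+o(1)$ for the squared norms.

Apply Fact 1 with $t=10\ln L$. The fluctuations are $O(b/\sqrt{\mathsf a})$ in the first and third cases, $o(n)$ in the second, and $o(1)$ in the fourth. All are well within the tolerances, and there are $O(L^3)$ conditions. The same calculation without conditioning proves the first assertion.

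Applying (A) and (B) to each remaining group, Fact 3 gives
$$W(\mathcal T(\chi)\cap\mathcal A)=\big(\Gamma_\chi(\mathcal A)+O(L^{-3})\big)W(\chi) \tag{10}$$
for each event $\mathcal A$ used below. In particular, $W(\mathcal T(\chi))=(1+o(1))W(\chi)$.

Now let $U$ be any set of messages, and let $f=1_U$. Let $\operatorname{maj}(\chi)\in\{0,1\}$ be a value of $f$ that carries at least half the weight of $\mathcal T(\chi)$. Let $\operatorname{minor}(\chi)$ be the weight in $\mathcal T(\chi)$ carried by the other value. Put
$$\operatorname{cut}(\chi)=\sum_{x\in\operatorname{box}(\chi)}\ \sum_{x'\sim x}\min\{W(x),W(x')\}\,|f(x)-f(x')|.$$
Call two states *adjacent* if they have the same depth, differ in exactly one section, and have the same test vectors and the same allowed sets on their common free sections.

**Lemma 4.** Every state satisfies $\operatorname{minor}(\chi)\le M^{O(K)}\operatorname{cut}(\chi)$. If $\chi,\chi'$ are adjacent and $\operatorname{maj}(\chi)\ne\operatorname{maj}(\chi')$, then
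$$\min\{W(\chi),W(\chi')\}\le M^{O(K)}\big(\operatorname{cut}(\chi)+\operatorname{cut}(\chi')\big).$$

*Proof.* Let $\chi,\chi'$ be adjacent, with different majorities, and let them differ in section $\ell$. Name them so that $\chi'$ pins this section, to a column $u'$. We first show that
$$\min\{W(\chi),W(\chi')\}\le M^{O(1)}\big(\operatorname{minor}(\chi)+\operatorname{minor}(\chi')+\operatorname{cut}(\chi)\big). \tag{11}$$

For a completion $x$ of $\chi$, let $u$ be its vector in section $\ell$, and obtain $x'$ by replacing $u$ with $u'$. If all remaining groups of a message $x$ are $\frac12$-tame, then $x'\in\mathcal T(\chi')$. Indeed, by Fact 2(a), the quantities in (T1) and (T2) change by $O(1)$, and those in (T3) change by $o(n)$.

By (4),
$$\ln\frac{W(x')/W(\chi')}{W(x)/W(\chi)}=\Big\langle u'-u,\frac{r_x}{T}-\frac{r_\chi}{\theta_\chi}\Big\rangle-1\{\chi_\ell=*\}\frac{\langle u,r_\chi\rangle}{\theta_\chi}+O(b).$$
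Under $\Gamma_\chi$, the vector $r_x/T-r_\chi/\theta_\chi$ is centered, with coordinate variance $O(1)$. Each displayed term on the right therefore has mean and variance $O(b)$.

By (B) and (10), there is a subset of $\mathcal T(\chi)$, of weight at least $W(\chi)/2$, on which $x'\in\mathcal T(\chi')$ and the log ratio above is at least $-O(b)$. For each $x$ in this subset, either $x$ is in the minority of $\chi$, or $x'$ is in the minority of $\chi'$, or $f(x)\ne f(x')$. Give $x$ the mass
$$\frac{W(x)}{W(\chi)}\min\{W(\chi),W(\chi')\}\le M^{O(1)}\min\{W(x),W(x')\}.$$
The map $x\mapsto x'$ is at most $M$-to-one, so summing these masses proves (11).

We now prove the first assertion by downward induction on depth. At depth $K$ the minority is empty. For a state $\chi$ with next group $G$, identify each $2$-tame filling $h$ by columns with the resulting state, and put $\nu(h)=W(h)/W(\chi)$. This is $M^{-|G|}$ times the Gaussian density of the filling. By Fact 3, the $1$-tame fillings have total $\nu$-mass $1+o(1)$. Color them by $\operatorname{maj}(h)$, and let $\mathcal S$ be the lighter color class. Then
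$$\operatorname{minor}(\chi)\le\sum_h\operatorname{minor}(h)+2W(\chi)\nu(\mathcal S). \tag{12}$$

For every tame triple of columns, send along its path a flow equal to $M^{-3|G|}$ times its Gaussian density. Apply Fact 3 and (A), conditioning in turn on the first filling, on both endpoints, and on one filling along the path. Together with (B), this shows that:

- a $1$-tame $h$ sends out flow $(1+o(1))\nu(h)$;
- the flow from $h$ to $h'$ is at most $(1+o(1))\nu(h)\nu(h')$;
- the flow through $h$ at any given position of the path is at most $2\nu(h)$.

Since $\nu(\mathcal S)\le\frac12+o(1)$, a flow of at least $\nu(\mathcal S)/3$ starts in $\mathcal S$ and ends in the other class. Each such path crosses an edge between $2$-tame fillings with different majorities. Hence
$$W(\chi)\nu(\mathcal S)\le O(L)\sum_{\substack{h\sim h'\\ \operatorname{maj}(h)\ne\operatorname{maj}(h')}}\min\{W(h),W(h')\}.$$

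Insert (11) and the induction hypothesis. Each $h$ has at most $ML$ neighbors, and the sets $\operatorname{box}(h)$ are disjoint subsets of $\operatorname{box}(\chi)$. By (12), each depth therefore costs a factor $M^{O(1)}$. This proves the first assertion, and (11) then gives the second. ∎

#### Step 2: Exploring a regular message

A regular message may contain columns that are far from tame. We pin these columns by a rule under which the resulting boxes are disjoint.

Given $x$, let $\xi^0$ agree with $x$ on $D(x)\cup F^-$ and be free elsewhere. Write $B_t,r_t,\theta_t$ for the quantities belonging to $\xi^t$, and define
$$\operatorname{dev}_t(\ell)=\big|\langle X_\ell,r_t\rangle-E_\ell(1-\kappa\theta_t)\big|,\qquad \Delta_t=\max_{\ell\in B_t}\operatorname{dev}_t(\ell).$$
An empty maximum is zero. While $B_t\neq\emptyset$, obtain $\xi^{t+1}$ by pinning one section $\ell_t$ to its value in $x$:

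- If $\Delta_t>\gamma b$, let $\ell_t$ be the maximizer, and call the step *forced*. Ties have probability zero.
- Otherwise let $\ell_t$ be the first free section.

Let $t_0$ be the first time at which $\Delta_t\le\gamma b$. We call $\xi^{t_0}$ the *core* of $x$.

The messages with a given history $\xi^0,\dots,\xi^t$ form a box. They agree with $\xi^t$, and each free section holds a wrong column whose deviation at every time $s<t$ is at most $\max\{\gamma b,\operatorname{dev}_s(\ell_s)\}$. We use these conditions to define the allowed sets, and take $r_0,\dots,r_t$ as test vectors. For the core we also require deviation at most $\gamma b$ at time $t_0$.

Below, each $\xi^t$ and each core carries its history with it. For fixed $t$, distinct histories have disjoint boxes. Distinct cores also have disjoint boxes.

For the rest of this step, $x$ is regular.

*Few steps are forced.* For $H\subseteq B_t$ we have $X_H=r_t-r(B_t\setminus H)$. So (5) gives
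$$\big|\langle X_H,r_t\rangle-nP_H(1-\kappa\theta_t)\big|\le2\epsilon n. \tag{13}$$
Splitting by sign, we get $\sum_{\ell\in B_t}\operatorname{dev}_t(\ell)\le4\epsilon n$. In any window of steps $t_1\le t\le t_1+m$, Fact 2(c) gives
$$\operatorname{dev}_t(\ell_t)\le\operatorname{dev}_{t_1}(\ell_t)+e_t,\qquad e_t\ge0,\qquad \sum_te_t=O\big(bm\sqrt{m/L}\big). \tag{14}$$
Using windows of length $\lceil\epsilon^{2/3}L\rceil$, we find $\sum_t\operatorname{dev}_t(\ell_t)=O(\epsilon^{1/3}n)$. Hence at most $\epsilon^{1/4}L$ steps are forced.

*Deviations stay small after time $t_0$.* Suppose that steps $t_1,\dots,t_1+m$ are all forced. By (14), some $t$ in the later half of this window has $\Delta_t\le\Delta_{t_1}+O(b\sqrt{m/L})$. Repeat the argument starting from $t$. The remaining length is at least halved each time, so
$$\Delta_{t_1+m}\le\Delta_{t_1}+O\big(b\sqrt{m/L}\big).$$
By Fact 2(a), a maximal run of forced steps after $t_0$ begins with $\Delta\le\gamma b+2$. Since $m\le\epsilon^{1/4}L$, we conclude that
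$$\Delta_t\le2\gamma b\quad\text{for all }t\ge t_0. \tag{15}$$

*Each $\xi^t$ is a frame, and so is the core.* Condition (F1) follows from (5). Also by (5),
$$P_\ell\langle r_t,r_s\rangle/\theta_t=E_\ell(1-\kappa\theta_s)+O(\epsilon b)\qquad(s\le t),$$
which gives (F3). If $\ell\in B_t$, every pinned section after $\ell$ is either correct or was forced. Thus
$$\theta(B_t\cap[\ell,L])\ge d+\min(v_\ell,v)-O(\epsilon^{1/4}),$$
and Lemma 2 gives (F2).

These conditions hold with room to spare. They remain true if one section of a core is changed, provided that no section of $F^-$ becomes free. A newly freed section is given the allowed set $\mathbb R^n$.

*A criterion for tameness.* For $\ell\in B_0$, put $B'=B_t\setminus\{\ell\}$, and define
$$\Psi_t=\max_{\ell\in B_0}\ \max_{H\text{ an interval of }B'}\ \Big|\Big\langle X_\ell,\ X_H-\frac{P_H}{\theta(B')}\,r(B')\Big\rangle\Big| .$$
Note that $\ell$ ranges over pinned sections as well as free ones. By Fact 2(a), $|\Psi_{t+1}-\Psi_t|=O(1)$. At the end of the exploration, $\Psi_t=0$.

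We claim that
$$t\ge t_0\ \text{ and }\ \Psi_t\le2\gamma b\quad\Longrightarrow\quad x\in\mathcal T(\xi^t), \tag{16}$$
and that at $t=t_0$ the same holds for the core. By (15), for $\ell\in B_t$ and intervals $H$ of $B_t$,
$$\langle X_\ell,X_{H\setminus\ell}\rangle=-\kappa E_\ell P_H+O(\gamma b).$$
Within a group this is $O(b/K)$, which gives (T2). Taking $H$ to be the union of the earlier groups gives $\langle X_\ell,\rho\rangle=E_\ell(1-\kappa\theta)+O(\gamma b)$. With (5), this gives (T1). Condition (T3) follows from (5) and (13). Condition (T0) holds by construction and Fact 2(a). This proves (16).

Say that $x$ has *type $t$* if $t\ge t_0$ and $t$ is the last time at which $\Psi_t>\gamma b$. If there is no such time, say that $x$ has *core type*. Since $\Psi$ changes by $O(1)$ per step, (16) shows that a message of type $t$ lies in $\mathcal T(\xi^t)$. A message of core type lies in the set $\mathcal T$ of its core.

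Under $\Gamma_{\xi^t}$, and given $X_\ell$, each inner product in $\Psi_t$ is a centered Gaussian with variance at most $P\|X_\ell\|^2$. A union bound and (10) give
$$W\big(\mathcal T(\xi^t)\cap\{\Psi_t>\gamma b\}\big)=O(L^{-3})\,W(\xi^t). \tag{17}$$
Thus a message of type $t$ is tame enough for Lemma 4 to apply, but it belongs to a negligible part of its frame.

#### Step 3: Improving a core

**Lemma 5.** W.h.p. there are numbers $p(\ell,j)\ge0$, for $\ell\in[L]$ and $j\in[M]\cup\{*\}$, with total sum $o(1)$, such that the core $\zeta$ of every regular message satisfies one of the following:

(i) Changing one section $\ell$ gives a partial message $\zeta'$, with no free section in $F^-$, for which $W(\zeta)\le p(\ell,\zeta_\ell)W(\zeta')$.

(ii) $W(\zeta)\ge e^{n(\phi(v)-\delta/2)}$.

If $T=\sigma^2$, then (i) holds for every regular message other than $\mathbf 1$.

*Proof.* Put $p(\ell,1)=p(\ell,*)=L^{-2}$. For a wrong column, let $Y=\langle X_{\ell j},\bar r\rangle$ and set
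$$p(\ell,j)=M^{\epsilon^{1/9}}\times\begin{cases}\exp\Big(\dfrac{Y-E_\ell}{v+d}\Big),&\ell\in F^-,\\[3mm] \dfrac1M\exp\Big(\dfrac{Y}{v+d}-\dfrac{E_\ell v}{2(v+d)^2}\Big)\,1\Big\{\Big|Y-\dfrac{E_\ell v}{v+d}\Big|\ge\dfrac{\gamma b}2\Big\},&\ell\notin F^-.\end{cases}$$

Given $\bar r$, the variable $Y$ is $\mathcal N(0,E_\ell(v+o(1)))$. For $\ell\in F^-$, the expected sum over wrong $j$ is $M^{\epsilon^{1/9}+1-v_\ell g(v)/v+o(1)}$, which is at most $M^{-c}$ by Lemma 2. For $\ell\notin F^-$, a Gaussian change of measure bounds it by $M^{\epsilon^{1/9}-c\gamma^2}$. By the order in which the constants were chosen, Markov's inequality gives $\sum p=o(1)$ w.h.p.

Let $D$ be the set of correct sections. Write $\bar r-r_\zeta=u_1+\dots+u_s$ as a sum of signed columns. List first the true columns of $D\triangle F$, then the wrong pinned columns in $F^-$, and then the forced columns in the order in which they were pinned. We have $s\le3\epsilon^{1/4}L$. Let $s_0$ be the number of wrong columns in the list.

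**Case 1: $s_0\ge\max\{1,s/\mathsf a\}$.** Apply Fact 2(c) to the list and to its reverse. Take $I$ to consist of all listed columns in the $s_0$ wrongly pinned sections of $F^-$ or forced steps, namely the wrong columns and the true columns of $F^-\setminus D$. Then $|I|\le2s_0$, and both sums are $O(\epsilon^{1/8}bs_0)$.

It follows that some wrongly pinned section $\ell$ has the following property. Each of its one or two columns in $I$ has inner product $O(\epsilon^{1/8}b)$ with the sum of the earlier terms, and also with the sum of the later terms. We also have $\theta_\zeta=v+d+O(\epsilon^{1/4})$ and, by Fact 2, $\|r_\zeta\|^2/n=v+O(\epsilon^{1/8})$.

If $\ell\in F^-$, replace its column by the true one. Applying (4) to both columns and using Fact 2(a),
$$\ln\frac{W(\zeta)}{W(\zeta')}=\frac{Y-E_\ell}{v+d}+O\big((\epsilon^{1/8}+\mathsf a^{-1/2})b\big).$$
This gives (i).

If $\ell\notin F^-$, it was forced at some time $t$, and $\bar r-r_t$ is the sum of the earlier terms in the list. Since $\operatorname{dev}_t(\ell)>\gamma b$ and $1-\kappa(v+d)=v/(v+d)$, the indicator in $p(\ell,\zeta_\ell)$ equals one. Make section $\ell$ free. Then (4) gives (i).

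When $T=\sigma^2$, we have $F^-=F=[L]$. Each message is then its own core and $s=2s_0$, so this case covers every regular $x\neq\mathbf 1$.

**Case 2: all other cores.** Here $s_0\le L/\mathsf a$. Put $\tau=\sigma^2+P_{D^c}$. By Fact 2, $\|r_\zeta-r_{\xi[D]}\|^2=O(n/\mathsf a)$. Fact 2(b) then gives $\|r_\zeta\|^2/n=\tau+O(\mathsf a^{-1/2})$ and
$$\sum_\ell\big(\langle X_{\ell1},r_\zeta\rangle-E_\ell1\{\ell\notin D\}\big)^2=O(b^2L/\mathsf a).$$
So all but $O(L/\sqrt{\mathsf a})$ sections have $\zeta_\ell\in\{1,*\}$ and, by (4), satisfy
$$\ln\frac{W(\zeta\text{ with section }\ell\text{ true})}{W(\zeta\text{ with section }\ell\text{ free})}=b\Big(\frac{v_\ell\, g(\tau)}{\tau}-1+O(\mathsf a^{-1/4})\Big).$$

Suppose (i) fails. Then no switch between $1$ and $*$ outside $F^-$ gains a factor $L^2=M^{2/\mathsf a}$. Since $\ln v_\ell$ is linear in $\ell$, the set $D^c$ differs in only $O(\mathsf a^{-1/4}L)$ sections from
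$$\{\ell:v_\ell<\hat\tau\},\qquad \hat\tau=\min\{\tau/g(\tau),\ (1+\omega)v^\circ\}.$$
Comparing the powers of the two sets gives $\tau=\operatorname{clip}(\hat\tau)+O(\mathsf a^{-1/4})$.

If $\tau>v$, then (6) gives $\operatorname{clip}(\hat\tau)\le\tau-c(\tau-v)$. If $\tau<v$, then $v^\circ\ge v$, and (6) gives $\operatorname{clip}(\hat\tau)\ge\tau+c(v-\tau)$. Hence $|\tau-v|=O(\mathsf a^{-1/4})$, and so $|D\triangle F|=O(\mathsf a^{-1/4}L)$. By (2),
$$\tfrac1n\ln W(\zeta)=\phi(v)+O(\mathsf a^{-1/4}),$$
which gives (ii). ∎

#### Step 4: Summing over frames

The partial message $\xi[F]$, with no test vectors and with $\mathcal V_\ell=\mathbb R^n$, is a frame by Fact 2(b) and Lemma 2. By (10),
$$Z\ge\tfrac12W(\xi[F])=e^{n\phi(v)+o(n)}.$$
Together with Lemma 1, this proves part (a).

Let $U$ be as in part (b) or (c), and put $\mathcal D=4MLZ\,Q(U,U^c)$. Over any family of frames with disjoint boxes, the sum of $\operatorname{cut}(\cdot)$ is at most $\mathcal D$. By (10), a frame with majority $1$ satisfies
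$$W(\xi)\le3W(U\cap\operatorname{box}(\xi)). \tag{18}$$

*Messages of type $t$.* In a frame with majority $0$, the messages of type $t$ in $U$ have weight at most $\operatorname{minor}(\xi^t)$. In a frame with majority $1$, their weight is $O(L^{-3})W(U\cap\operatorname{box}(\xi^t))$, by (17) and (18). Apply Lemma 4, and sum over histories and over $t$. The total is at most
$$M^{O(K)}\mathcal D+O(L^{-2})W(U).$$

*Messages of core type.* Cores with majority $0$ contribute at most $M^{O(K)}\mathcal D$, by Lemma 4. A core $\zeta$ with majority $1$ contributes at most $2W(\zeta)$.

Such a core satisfies Lemma 5(i). In part (b), this is because (18) gives $W(\zeta)\le3e^{-\delta n}Z$, which rules out (ii). In part (c), the core is a message in $U$, and so it differs from $\mathbf 1$.

The improved frame $\zeta'$ is adjacent to $\zeta$, and $W(\zeta')\ge W(\zeta)$. Use Lemma 4 if its majority is $0$, and (18) if its majority is $1$. In either case,
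$$W(\zeta)\le M^{O(K)}\big(\operatorname{cut}(\zeta)+\operatorname{cut}(\zeta')\big)+3p(\ell,\zeta_\ell)\,W(U\cap\operatorname{box}(\zeta')). \tag{19}$$

For a fixed pair $(\ell,\zeta_\ell)$, the boxes of the frames $\zeta'$ are disjoint. To see this, take a message in $\operatorname{box}(\zeta')$. If $\zeta_\ell\ne*$, restoring that column gives a message in $\operatorname{box}(\zeta)$, which determines $\zeta$ and its history. If $\zeta_\ell=*$, we recover them by exploring the message up to time $t_0$ with section $\ell$ kept free and omitted from the maximum.

Summing (19) therefore gives at most $M^{O(K)}\mathcal D+3(\sum p)W(U)$. Altogether,
$$W(U\cap\mathcal G)\le o(1)\,W(U)+M^{O(K)}\mathcal D ,$$
which implies (7).

Finally, let $T=\sigma^2$. Every regular $x\ne\mathbf 1$ has a neighbor $x'$ with $W(x)\le p(\ell,x_\ell)W(x')$, and the triple $(x',\ell,x_\ell)$ determines $x$. Hence $\pi(\mathcal G\setminus\{\mathbf 1\})\le\sum p=o(1)$. With part (a), this gives $\pi(\mathbf 1)=1-o(1)$. ∎

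## Appendix

### A. Proof of Lemma 1

We have $g(\tau)=\bar g(\tau/v^\circ)$, where
$$\bar g(s)=\frac{\mathcal C}{R}\Big(1-\Big(1+\frac{\alpha s}{1-\alpha}\Big)^{-2}\Big).$$
When $d=0$, this is read as $\bar g(\infty)=\mathcal C/R$. The function $\bar g$ does not depend on $T$, has positive derivative, and satisfies $\bar g(1)=1$.

If $\tau>v$, then $v\ge v^\circ$ and $g(\tau)\ge\bar g(\tau/v)$. If $\tau<v$, then $v\le v^\circ$ and $g(\tau)\le\bar g(\tau/v)$. This proves (6). Since $\phi'(\tau)=\frac{R}{2\mathcal C\tau}(1-g(\tau))$, it follows that
$$\phi(\tau)\le\phi(v)-c(\tau-v)^2 .$$

Fix $D\subseteq[L]$ and put $\tau=\sigma^2+P_{D^c}$. By Fact 2(b), $\|r_{\xi[D]}\|^2/n=\tau+o(1)$, uniformly in $D$. Let $S$ be a final interval of $[L]$ with $P_S=P_{D^c}+O(1/L)$, and let $P_*$ be the power at its boundary. Then $|S|/L=\frac1{2\mathcal C}\ln(\tau/\sigma^2)+o(1)$. Moreover,
$$|S|-|D^c|=\sum_{\ell\in S\triangle D^c}|P_\ell/P_*-1|+O(1)\ge c\,|S\triangle D^c|^2/L-O(1).$$
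We also have $|S\triangle F^c|=O(|\tau-v|L+1)$. Substituting into (2) gives
$$\tfrac1n\ln W(\xi[D])\le\phi(v)-c\big(|D\triangle F|/L\big)^2+o(1). \tag{20}$$

Condition on $w$ and the true columns. The expected weight of the messages that have correct set $D$ and lie in an event $\mathcal A$ is at most $W(\xi[D])\,\Gamma_{\xi[D]}(\mathcal A)$. By (3), under $\Gamma_{\xi[D]}$,
$$\tfrac1n\mathbb E\langle r(B),r(B')\rangle=\theta(B\cap B')-\frac{d}{(\tau+d)^2}\,\theta(B)\theta(B')+o(1).$$
If $|D\triangle F|\le\epsilon^2L$, this is within $O(\epsilon^2)$ of the value in (5), uniformly in $T$. The vectors $r(B)$ have coordinate variance $O(1)$ and means of norm $O(\sqrt n)$. By Fact 1, condition (5) then fails with probability at most $4^Le^{-c\epsilon^2n}$.

Sum over the $2^L=e^{o(n)}$ sets $D$, using (20), and apply Markov's inequality. This gives both bounds, with $c_\epsilon=c\,\epsilon^4$. ∎

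### B. Proof of Lemma 2

If $\ell\in F^-$, then $v_\ell\ge v\ge v^\circ$ and $v_\ell\ge(1+\omega)v^\circ$. At least one of the ratios $v_\ell/v$ and $v/v^\circ$ is therefore at least $\sqrt{1+\omega}$. Since $g(v)=\bar g(v/v^\circ)$, the first claim follows.

If $\ell\notin F^-$, then $\sigma^2\le v_\ell<(1+\omega)v^\circ$. Hence $v\le(1+\omega)v^\circ$, and so $v/(v+d)\le(1+\omega)\alpha$. With $\tau=\min(v_\ell,v)$, we also have $v_\ell\le(1+\omega)\tau$.

The function $\tau\mapsto\tau/(\tau+d)-\kappa\tau$ is nonnegative and increasing on $[0,v]$, and it equals $v^2/(v+d)^2$ at $\tau=v$. The left side of the second claim is therefore at most
$$(1+\omega)^3\,\frac{\mathcal C}{R}\,\alpha^2=(1+\omega)^3\frac{\alpha}{2-\alpha}\le1-3\omega. \qquad ∎$$
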